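\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\tr}{\operatorname{tr}}

\title{Attracting Saddle Points of Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frandsen and Ge proved that least-squares Tucker decomposition, with their balancing regularizer, has no spurious local minima. We ask where gradient flow on this objective ends. For every orthogonally decomposable tensor of rank $r\ge3$ and every regularization weight, we show that exponentially many orbits of saddle points attract open sets of trajectories. From a small random core and much smaller random factors, this is the typical outcome: with probability tending to one, the flow recovers exactly $\lceil\sqrt r\,\rceil$ of the $r$ components. To recover all of them from such a start, a core of side $(r-1)^2+1$ is necessary and sufficient.
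\end{abstract}

\section{Introduction}

A Tucker decomposition writes a tensor $T\in\R^{d\times d\times d}$ as $S(A,B,C)$, with a core $S\in\R^{r\times r\times r}$ and factors $A,B,C\in\R^{r\times d}$. It is often computed by local search on $L=|S(A,B,C)-T|^2$. \citet{fg} added a regularizer $R$ that balances the core against the factors. They proved that when $T$ has multilinear rank $(r,r,r)$, every local minimum of $f=L+\lambda R$ is global. \citet{furman} recently proved that minimum-norm local minima are global for all tree tensor networks with realizable targets.

Gradient methods almost surely avoid saddle points with negative curvature \citep{lee,bah}, but $f$ also has saddle points with positive semidefinite Hessian. Earlier work mostly treats such points as a source of delay. Frandsen and Ge design special random steps to leave them quickly, while \citet{furman} and \citet{av} connect them to slow training. \citet{ahw} prove that one class of degenerate saddles is avoided. A degenerate critical point can attract an open set, as the function $t^3$ shows. To our knowledge, nobody has asked whether this happens for $f$.

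The reason to ask lies in the regularizer. Frandsen and Ge observe that $\nabla R$ is orthogonal to $\nabla L$, and in fact moving along $\nabla R$ does not change the tensor $S(A,B,C)$ at all. So $R$ disposes of a bad local minimum of $L$ only by sliding it, through equivalent parameters, toward a balanced saddle point. \emph{Does a trajectory that is carried along ever get out?}

Our first result (Theorem~\ref{thm:trap}) shows that it need not. If $T$ is orthogonally decomposable, the saddle points that fit any given proper subset of at least $\sqrt r$ components attract an open set, for every $\lambda>0$. Our second result (Theorem~\ref{thm:main}) determines the limit of the flow from a small random core and much smaller random factors: it fits exactly $\lceil\sqrt r\,\rceil$ components. For the perfectly conditioned tensor $\sum_{i\le r}e_i^{\otimes3}$ the limiting loss is therefore $(1-\lceil\sqrt r\,\rceil/r)|T|^2$, although every local minimum has loss zero.

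The square root comes from a count. Once $k$ components are fitted, a column $a_i$ of a missing component is penalized through $k^2$ entries $S(a_i,b_j,c_l)$. It can start to grow only in a subspace of dimension $r-k^2$. The regularizer shrinks the responsible part of the core to zero, but too slowly to matter. The main difficulty is to show that the $k^2$ constraints are still independent after many nonlinear transitions between saddle points.

Learning one component at a time from a small initialization is familiar from matrix and CP factorization \citep{lll,jacot,razin,grwz}. We borrow that picture, and the use of a homogeneous approximation near each saddle. In that picture the process continues until the target is fitted or the width is used up, whereas here it stops at the square root of the width. A similar count governs the subrank of a generic tensor \citep{dmz}.

\section{Preliminaries}

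\subsection{Notation and Standard Facts}

We write $x=(S,A,B,C)$ and denote the columns of the factors by $a_i,b_i,c_i\in\R^r$. We view $S$ as a trilinear form, so $X=S(A,B,C)$ has entries $S(a_i,b_j,c_l)$. The flattenings of $S$ are $S_{(\alpha)}$, $\alpha=1,2,3$. All norms are Euclidean. Constants $c,C>0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $T,r,\lambda$ and the fixed data of a lemma. We use three known results.
\begin{itemize}
\item[(F1)] A bounded trajectory of an analytic gradient flow, in Euclidean space or on a sphere, converges to a critical point. A descending trajectory that starts close enough to a global minimizer converges to a global minimizer \citep{loj,ak}.
\item[(F2)] For a smooth descending gradient flow on a sphere, the points that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{bah}.
\item[(F3)] Almost every linear functional is a Morse function on a given immersed submanifold of Euclidean space (Sard's theorem).
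\end{itemize}

\paragraph{Moving frames.} Let $V$ be the gradient of an analytic function that is invariant under a compact group of orthogonal maps. Let $N$ be the normal space to the orbit of $x_0$. Near that orbit, a solution of $\dot x=V$ can be written as $Q(t)(x_0+z(t))$ with $Q$ in the group, $z\in N$, and $\dot z=V+\Omega\cdot(x_0+z)$. Here $V$ is evaluated at $x_0+z$, and $\Omega$ is the unique Lie algebra element orthogonal to the stabilizer that makes $\dot z\in N$. Invariance gives $\langle V,\Omega'\cdot x_0\rangle=-\langle V,\Omega'\cdot z\rangle$ for all $\Omega'$. Hence
\begin{equation}\label{eq:frame}
\Omega=O(|z||V|),\qquad \dot z=(P_N+\mathcal B(z))V,
\end{equation}
where $P_N$ is the orthogonal projection and $\mathcal B(z)=O(|z|^2)$ is analytic.

\subsection{Optimization Problem}

Throughout, $r\ge3$, $\lambda>0$, and $T$ is orthogonally decomposable with $r^*\le\min(r,d)$ components. After an orthogonal change of basis in each mode,
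\[
T=\sum_{i\le r^*}\sigma_i\,e_i^{\otimes3},\qquad \sigma_i>0 .
\]
We set $\sigma_i=0$ for $i>r^*$. The setting of \citet{fg} is $r^*=r$. Their objective is
\[
f=L+\lambda|\mu|^4,\qquad
\mu=\big(AA^\top-S_{(1)}S_{(1)}^\top,\ BB^\top-S_{(2)}S_{(2)}^\top,\ CC^\top-S_{(3)}S_{(3)}^\top\big).
\]
For a triple $H$ of $r\times r$ matrices, put
\[
H\cdot x=\big(-S(H_1,I,I)-S(I,H_2,I)-S(I,I,H_3),\ H_1A,\ H_2B,\ H_3C\big).
\]
The derivative of $X$ in this direction is zero. Skew triples generate the action of $O(r)^3$, whose elements we call \emph{rotations}; they preserve $f$. For symmetric $H$,
\begin{equation}\label{eq:moment}
\langle d\mu_x(z),H\rangle=2\langle H\cdot x,z\rangle .
\end{equation}
Thus $\mu$ is a moment map in the sense of Kempf--Ness theory, as also used by \citet{furman}. We study the flow
\[
\dot x=-\tfrac12\nabla f=-\tfrac12\nabla L-\gamma\,\mu\cdot x,\qquad\gamma=4\lambda|\mu|^2 .
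\]
Since $\nabla L\perp H\cdot x$, for every fixed symmetric $H$ we have
\begin{equation}\label{eq:split}
\dot L=-\tfrac12|\nabla L|^2,\qquad\langle\dot\mu,H\rangle=-2\gamma\langle H\cdot x,\mu\cdot x\rangle .
\end{equation}
In particular $|\mu|$ never increases. These identities are forms of the orthogonality lemma of \citet{fg} and the conservation laws of \citet{dhl}.

\subsection{Coordinates Near a Saddle Point}

Let $J\subseteq[r^*]$ have size $k$, and relabel so that $J=[k]$. Put $T_J=\sum_{j\in J}\sigma_je_j^{\otimes3}$. Define $x_J$ by
\[
S=\sum_{j\in J}\sigma_j^{1/4}e_j^{\otimes3},\qquad a_j=b_j=c_j=\sigma_j^{1/4}e_j\quad(j\in J),
\]
with all other columns zero. At $x_J$ we have $X=T_J$ and $\mu=0$. Let $\Sigma_J$ be its orbit under rotations. We call column indices in $J$ \emph{active}. We call the first $k$ coordinates of $\R^r$ \emph{upper} and the other $n=r-k$ \emph{lower}.

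Let $D$ be the differential of $X$ at $x_J$. Its image is spanned by the entries with three active indices and the entries $(i,j,j),(j,i,j),(j,j,i)$ with $i\notin J$, $j\in J$. Its kernel is the orthogonal sum of $\{H\cdot x_J\}$ and the coordinate subspace $\sY$ of pairs $y=(Z,p)$, where:
\begin{itemize}
\item $p=(p_i)_{i\notin J}$, and $p_i\in\R^{3n}$ lists the lower parts of $a_i,b_i,c_i$;
\item $Z$, the \emph{core} of $y$, consists of the entries of $S$ with at least one lower index, except those that have two equal upper indices.
\end{itemize}
The entries of $Z$ whose only lower index is in mode $\alpha$ form an $n\times(k^2-k)$ matrix $s_\alpha$, with columns indexed by the pairs $j\ne l$ in $J$. The entries with three lower indices form a trilinear form $U$, which we regard as a cubic on $\R^{3n}$.

Let $\sW=(\ker D)^\perp$ and $\sG=\{H\cdot x_J:H\text{ symmetric}\}$. As $\mu$ vanishes on $\Sigma_J$, \eqref{eq:moment} shows that $\sG$ is normal to $\Sigma_J$. The normal space is therefore $\sW\oplus\sG\oplus\sY$, and in the moving frame we write
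\[
x=x_J+z,\qquad z=w+g+y .
\]
The upper parts of inactive columns lie in $\sW$. We split $\mu=\mu^\circ+\mu^\bullet$, where $\mu^\bullet$ consists of the three lower $n\times n$ blocks. Finally, with $\Gamma=\operatorname{diag}(\sqrt{\sigma_j\sigma_l})_{j\ne l}$, put
\[
K=K(Z)=\bigoplus_{\alpha=1}^3 s_\alpha\Gamma s_\alpha^\top,\qquad
F(y)=\sum_{i\notin J}\Big(\sigma_iU(p_i)-\tfrac12p_i^\top Kp_i\Big).
\]
The function $F$ is a homogeneous quartic, invariant under $O(n)^3$.

\begin{lemma}\label{lem:form}
Give $y$ weight $1$ and $w,g$ weight $2$. For small $z$:
\begin{enumerate}
\item[(a)] $|g|\lesssim|\mu^\circ|+|\mu(z)|$ and $|\mu^\circ|\lesssim|g|+|z|^2$, and $\mu^\bullet$ consists of the lower blocks of $\mu(z)$. Here $\mu(z)=O(|z|^2)$ is the quadratic map $\mu$ evaluated at $z$.
\item[(b)] $\dot w=-D^*Dw+(\text{an analytic function with all terms of weight}\ge3)$.
\item[(c)] $\dot y=\nabla F(y)+(\text{an analytic function with all terms of weight}\ge4)$.
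\end{enumerate}
\end{lemma}
\begin{proof}
We have $\mu=d\mu_{x_J}(z)+\mu(z)$. A symmetric $H$ satisfies $H\cdot x_J=0$ exactly when it is supported on the lower blocks. So by \eqref{eq:moment}, $d\mu_{x_J}$ has zero lower blocks, vanishes on $\sG^\perp$, and is injective on $\sG$. This gives (a).

Expanding the multilinear map $X$ gives
\begin{equation}\label{eq:X}
X-T_J=Dw+X_2(y)+(\text{weight}\ge3).
\end{equation}
The entries of $X_2$ are $(\sigma_j\sigma_l)^{1/4}\langle(s_1)_{jl},a_i\rangle$ at $(i,j,l)$, for $i\notin J$ and $j\neq l$ in $J$, and their analogues in the other two modes. Thus $X_2\perp\operatorname{im}D$ and $|X_2|^2=\sum_i p_i^\top Kp_i$. Also
\begin{equation}\label{eq:E}
\cE:=L-|T-T_J|^2=|X-T_J|^2-2\sum_{i\notin J}\sigma_iX_{iii},
\end{equation}
and $X_{iii}=U(p_i)+(\text{weight}\ge5)$. The regularizer has weight at least $8$. Therefore
\[
\tfrac12f=\text{const}+\tfrac12|Dw|^2-F(y)+(\text{weight}\ge5),
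\]
and $V=-\frac12\nabla f=-D^*Dw+O(|z|^2)$. The correction $\mathcal B(z)V$ in \eqref{eq:frame} has weight at least $4$. This gives (b) and (c).
\end{proof}

Suppose $m\in[r^*]\setminus J$. Let $e$ be the first lower basis vector, and let $\omega\in\sY$ have $U=e^{\otimes3}$, $p_m=(e,e,e)$ and no other nonzero entries. On the line $x_J+\tau\omega$ we have $\mu=0$ and $X=T_J+\tau^4e_m^{\otimes3}$. So $x_J$ is a critical point but not a local minimum. The line is invariant under the flow, with
\begin{equation}\label{eq:line}
\dot\tau=\tau^3(\sigma_m-\tau^4),
\end{equation}
and it leads to $x_{J'}$, where $J'=J\cup\{m\}$. Primes will denote objects attached to $J'$. Note that $\sY'\subset\sY$. We write $P'$ for the projection onto $\sY'$.

\section{Saddle Points That Attract Open Sets}

In this section we prove the following result.

\begin{theorem}\label{thm:trap}
Let $\sqrt r\le|J|<r^*$. No point of $\Sigma_J$ is a local minimum of $f$, yet the flow converges to a point of $\Sigma_J$ from a nonempty open set of initial points.
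\end{theorem}

The hypothesis says that $k^2-k\ge n$, so the matrices $s_\alpha$ can have rank $n$. Write $\kappa=|Z|$. The proof has three steps.

\medskip\noindent{\bf Keeping the shape of the core} The regularizer sends $Z$ to zero, but keeps the singular values of each $s_\alpha$ comparable to $\kappa$ (Lemma~\ref{lem:shape}).

\medskip\noindent{\bf Suppressing missing directions} While that holds and the inactive columns are small, the excess loss $\cE$ is nonnegative and decays at rate $\kappa^2$ (Lemma~\ref{lem:pl}).

\medskip\noindent{\bf Combining the two motions} A single Lyapunov function shows that the two motions barely disturb each other over infinite time (Lemma~\ref{lem:trap}).

\subsection{Keeping the Shape of the Core}

Let $\varrho_\alpha\succeq0$ be the lower block of $Z_{(\alpha)}Z_{(\alpha)}^\top$. Every entry of $Z$ has a lower index, so $\sum_\alpha\tr\varrho_\alpha\ge\kappa^2$ and $\kappa^4/(3n)\le|\varrho|^2\le3\kappa^4$. When all $s_\alpha$ have rank $n$, define
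\[
\phi_1=\sum_\alpha\tr(s_\alpha s_\alpha^\top)^{-1},\qquad
\phi_2=\sum_\alpha\tr\big[(s_\alpha s_\alpha^\top)^{-1}\varrho_\alpha\big],\qquad
\Psi=\max(\kappa^2\phi_1,\,3n\phi_2).
\]
The function $\Psi$ is invariant under scaling, and $s_\alpha s_\alpha^\top\succeq(\kappa^2/\Psi)I$.

\begin{lemma}\label{lem:shape}
$\Psi$ does not increase along $\dot Z=\varrho\cdot Z$.
\end{lemma}
\begin{proof}
The velocity is the sum over $\alpha$ of $-\varrho_\alpha$ applied in mode $\alpha$. The first term of $\phi_2$ is the squared norm of the lower mode-$1$ slices of $Z$ after multiplication by $(s_1s_1^\top)^{-1/2}$. The action in mode $1$ leaves it unchanged. The actions in modes $2$ and $3$ fix $s_1$ and are contractions. By symmetry, $\dot\phi_2\le0$.

Next, $\dot s_\alpha=-\varrho_\alpha s_\alpha$ gives $\dot\phi_1=2\phi_2$, and $\frac d{dt}\kappa^2=-2|\varrho|^2$. So $\frac d{dt}(\kappa^2\phi_1)\le2\kappa^2\big(\phi_2-\kappa^2\phi_1/(3n)\big)$. This is nonpositive whenever $\kappa^2\phi_1$ attains the maximum.
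\end{proof}

\subsection{Suppressing Missing Directions}

Let $\cU(M,\epsilon)$ be the open set of $z$ with
\[
\Psi(Z)<M,\qquad0<\kappa<\epsilon,\qquad|w|+\kappa|p|<\epsilon\kappa^2,\qquad|g|<\epsilon\kappa^{3/2}.
\]

\begin{lemma}\label{lem:pl}
Fix $M$. If $\epsilon$ is small, then on $\cU(M,\epsilon)$ we have $\cE\asymp|X-T_J|^2$ and $|\nabla L|\gtrsim\kappa\sqrt\cE\gtrsim\kappa^2|p|$.
\end{lemma}
\begin{proof}
Let $p^\uparrow$ be the upper parts of the inactive columns, and put $\pi=|p^\uparrow|+\kappa|p|\le\epsilon\kappa^2$. Inactive columns have norm $O(\pi/\kappa)$. Write $X-T_J=\Xi_0+\Xi_1$, where $\Xi_0$ holds the entries with three active indices.

For $j,l\in J$, the vector $S(\cdot,b_j,c_l)$ equals $\sigma_j^{3/4}e_j$ if $j=l$ and $(\sigma_j\sigma_l)^{1/4}(s_1)_{jl}$ otherwise, up to $O(\kappa^{3/2})$. The other modes are alike. Since $s_\alpha s_\alpha^\top\succeq(\kappa^2/M)I$, the entries with exactly one inactive index have total norm $\asymp\pi$. Those with two or more are $O(\pi^2/\kappa)$. For $i\notin J$ we also have $X_{iii}=O(\pi^3+\kappa(\pi/\kappa)^3)=O(\epsilon\pi^2)$. Hence $|\Xi_1|\asymp\pi$, and \eqref{eq:E} gives $\cE\asymp|\Xi_0|^2+\pi^2$.

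We test $\nabla L$ in two directions. Scaling all inactive columns is a direction of norm $O(\pi/\kappa)$, along which $L$ has derivative at least $2|\Xi_1|^2-O(\epsilon\pi^2)$. So $|\nabla L|\gtrsim\kappa\pi$.

The active columns are uniformly independent, so some change of $S$ of norm $O(|\Xi_0|)$ changes the active block of $X$ by $\Xi_0$. Along it, $L$ has derivative
\[
2|\Xi_0|^2+O\big(|\Xi_0|(\pi^2/\kappa+\pi^3/\kappa^3)\big)=2|\Xi_0|^2+O(|\Xi_0|\kappa\pi).
\]
So $|\Xi_0|\lesssim|\nabla L|+\kappa\pi\lesssim|\nabla L|$, and the lemma follows.
\end{proof}

\subsection{Combining the Two Motions}

\begin{lemma}\label{lem:trap}
For every $M$ there is $\epsilon>0$ such that the flow from $x_J+z$ converges to a point of $\Sigma_J$ whenever $z\in\cU(M,\epsilon)$.
\end{lemma}
\begin{proof}
Fix a small $\epsilon_1$ for which Lemma~\ref{lem:pl} holds on $\cU_1=\cU(M+1,\epsilon_1)$, and follow the trajectory while it stays in $\cU_1$. Put
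\[
\Theta=\frac{\sqrt\cE}{\kappa^2}+\frac{|\mu^\circ|}{\kappa^{3/2}}+\kappa^{1/4},\qquad
\eta=\frac{|\nabla L|}{\kappa}+\frac{\gamma|\mu^\circ|}{\kappa^{3/2}}+\gamma\kappa^{9/4}.
\]
On $\cU_1$ the remainder in \eqref{eq:X} is $O(\kappa^{5/2})$, and $|Dw+X_2|\asymp|w|+\kappa|p|$. With Lemmas~\ref{lem:form}(a) and~\ref{lem:pl}, this gives
\begin{equation}\label{eq:theta}
\Theta\asymp\frac{|w|+\kappa|p|}{\kappa^2}+\frac{|g|}{\kappa^{3/2}}+\kappa^{1/4}.
\end{equation}
In particular $\Theta(0)=O(\epsilon^{1/4})$. We now differentiate the ingredients of $\Theta$; the inequalities hold for almost every $t$.

By Lemma~\ref{lem:form}(a), $\mu^\bullet=-\varrho+O(|p|^2+\kappa^{5/2})$ and $\kappa^4\lesssim\gamma\lesssim\kappa^3$. We have
\[
\mu\cdot x=\mu^\circ\cdot x_J+\mu^\circ\cdot z+\mu^\bullet\cdot z,\qquad \mu^\circ\cdot x_J\in\sG,\qquad\mu^\bullet\cdot y\in\sY.
\]
So $|V|\lesssim|\nabla L|+\gamma(|\mu^\circ|+\kappa^3)$. Using \eqref{eq:frame}, and $\gamma\kappa|p|^2\lesssim|\nabla L|$ from Lemma~\ref{lem:pl}, we get
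\begin{equation}\label{eq:Z}
\dot Z=\gamma\,\varrho\cdot Z+O(\kappa\eta),\qquad\frac{\dot\kappa}{\kappa}=-\gamma\frac{|\varrho|^2}{\kappa^2}+O(\eta).
\end{equation}
The same decomposition, with $|w|+|g|\lesssim|\mu^\circ|+\kappa^2$, gives $\langle\mu^\circ\cdot x,\mu\cdot x\rangle\ge c|\mu^\circ|^2-C\kappa^4|\mu^\circ|$. The moving frame adds the commutator $[\Omega,\mu]$ to $\dot\mu$. Its inner product with $\mu^\circ$ is $\langle[\Omega,\mu^\bullet],\mu^\circ\rangle=O(\kappa^3|V||\mu^\circ|)$. So \eqref{eq:split} and Lemma~\ref{lem:pl} give
\[
\tfrac d{dt}|\mu^\circ|\le-c\gamma|\mu^\circ|+C\gamma\kappa^4+C\kappa^3|\nabla L|,\qquad
\tfrac d{dt}\sqrt\cE\le-c\kappa|\nabla L|.
\]
Together with \eqref{eq:Z}, these show that each term of $\Theta$ has derivative at most $-c$ times the matching term of $\eta$, plus $O(\Theta\eta)$. Here the shrinking denominators cost $O(\gamma\sqrt\cE+\gamma\kappa^{1/2}|\mu^\circ|+\Theta\eta)$, and the first two of these are $O(\kappa^2\eta)$. Thus
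\[
\dot\Theta\le-(c-C\Theta)\eta .
\]

For small $\epsilon$, it follows that $\Theta$ decreases and $\int\eta\,dt=O(\epsilon^{1/4})$. Both branches of $\Psi$ have gradient $O(1/\kappa)$ on $\cU_1$. So Lemma~\ref{lem:shape} and \eqref{eq:Z} give $\Psi\le M+O(\epsilon^{1/4})$. Also, by \eqref{eq:Z}, $\kappa$ cannot vanish in finite time. In view of \eqref{eq:theta}, the trajectory never leaves $\cU_1$ if $\epsilon$ is small enough. It converges by (F1). Finally $\eta\gtrsim\kappa^{25/4}$ is integrable and $|z|\lesssim\kappa$, so the limit lies in $\Sigma_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

\begin{proof}
The line $x_J+\tau\omega$ shows that no point of $\Sigma_J$ is a local minimum. Since $k^2-k\ge n$, there is a $Z$ with all $s_\alpha$ of rank $n$. For $M>\Psi(Z)$, the set $\cU(M,\epsilon)$ of Lemma~\ref{lem:trap} contains the small positive multiples of $(Z,0)$. The rotations of $x_J+\cU(M,\epsilon)$ form the required open set.
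\end{proof}

\section{Gradient Flow from a Random Initialization}

An open basin might be too small to matter. We now show that these basins capture almost all trajectories that start with a small core and much smaller factors.

\begin{theorem}\label{thm:main}
Let $k^*=\min(r^*,\lceil\sqrt r\,\rceil)$. For almost every $(S_0,A_0,B_0,C_0)$ there is $\rho_0>0$ with the following property. If $0<\rho<\rho_0$ and $\delta>0$ is small enough in terms of $\rho$, the flow from
\[
(\delta S_0,\ \delta\rho A_0,\ \delta\rho B_0,\ \delta\rho C_0)
\]
converges to a point with $X=T_J$ and $|J|=k^*$. If $k^*<r^*$, the limit is a saddle point in $\Sigma_J$. Otherwise it is a global minimizer.
\end{theorem}

If $S_0,A_0,B_0,C_0$ have independent standard Gaussian entries, Fatou's lemma gives
\[
\lim_{\rho\to0}\ \liminf_{\delta\to0}\ \Pr[\text{the limit fits exactly $k^*$ components}]=1 .
\]
So in this regime the flow succeeds if $r>(r^*-1)^2$ and fails otherwise. The Gaussian laws for different $\rho$ are mutually absolutely continuous. Hence when $k^*<r^*$, the failure probability stays bounded away from zero as $\delta\to0$ even with equal variances ($\rho=1$).

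The proof follows the trajectory from one saddle point to the next.

\medskip\noindent{\bf Removing $\delta$} Near $\Sigma_J$ the trajectory follows the \emph{reduced flow} $\dot y=\nabla F(y)$. The way this flow blows up determines the state at the next saddle point (Lemmas~\ref{lem:exit} and~\ref{lem:pass}).

\medskip\noindent{\bf Removing $\rho$} In the reduced flow the small columns race inside $\ker K$. The winner grows along a curve that depends analytically on the core (Lemmas~\ref{lem:cubic}--\ref{lem:grow}).

\medskip\noindent{\bf Staying generic} Each transition can be deformed to a coordinate projection. By analyticity, it takes almost all data to generic data (Lemma~\ref{lem:generic}). So $\ker K$ has dimension $3(r-k^2)$ until Lemma~\ref{lem:trap} applies.

\medskip
With $a_i,b_i,c_i$ now denoting lower parts, the reduced flow is
\begin{equation}\label{eq:red}
\dot p_i=-Kp_i+\sigma_i\nabla U(p_i),\qquad
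\dot s_1=-\sum_{i\notin J}a_ia_i^\top s_1\Gamma,\qquad
\dot U=\sum_{i\notin J}\sigma_i\,a_i\otimes b_i\otimes c_i,
\end{equation}
and similarly for $s_2,s_3$. The entries with exactly two lower indices are constant.

\subsection{Blow-up of the Reduced Flow}

Fix $m\in[r^*]\setminus J$ and consider the cone $\mathcal C=\{\tau Q\omega:\tau>0,\ Q\in O(n)^3\}$. Near $\mathcal C$ we use a second moving frame, in which $y=\tau\omega+\zeta$ with $\zeta$ normal to $\mathcal C$. We say that a solution \emph{exits through $m$} if it enters the region $|\zeta|<c_0\tau$, for a small constant $c_0$.

\begin{lemma}\label{lem:exit}
If a solution exits through $m$, then $\tau\to\infty$, $\zeta$ stays bounded, and $P'\zeta$ converges. The limit, which we call the \emph{exit value}, is defined up to $O(n-1)^3$. Exiting is an open condition on the initial point, and the exit value has local analytic representatives. A solution with $F>0$ and $p_i=0$ for all $i\ne m$ exits through $m$.
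\end{lemma}
\begin{proof}
We have $\nabla F(\omega)=\sigma_m\omega$. Perturb $\omega$ by adding $t_0$ to $U(e,e,e)$, adding $\xi_\alpha\perp e$ to the three fibers of $U$ through that entry, and adding $t_\alpha e+u_\alpha$, with $u_\alpha\perp e$, to the three parts of $p_m$. Whatever is added to the other coordinates, the second-order term of $F$ is
\[
\sigma_m\Big(\sum_{0\le\alpha<\alpha'\le3}t_\alpha t_{\alpha'}+\sum_\alpha\langle u_\alpha,\xi_\alpha\rangle\Big)-\tfrac12\sum_\alpha|\Gamma^{1/2}s_\alpha^\top e|^2 .
\]
The normal space of $\mathcal C$ is given by $\sum_{\alpha=0}^3 t_\alpha=0$ and $\xi_\alpha=-u_\alpha$. The Hessian preserves this space and restricts to an operator $-\mathcal H\preceq0$ that vanishes on $\sY'$. By \eqref{eq:frame} and homogeneity,
\begin{equation}\label{eq:cone}
\dot\tau=\sigma_m\tau^3+O(\tau|\zeta|^2),\qquad\dot\zeta=-\tau^2\mathcal H\zeta+O(\tau|\zeta|^2).
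\end{equation}
Hence $d|\zeta|/d\tau$ and $|dP'\zeta/d\tau|$ are at most $C|\zeta|^2/\tau^2$. For small $c_0$, the norm $|\zeta|$ at most doubles and $P'\zeta$ converges. The same estimates hold for complex $\zeta$, with $\tau$ as a real time variable. So the limit is a uniform limit of holomorphic functions of the initial point. The only choice made is the initial frame, which can locally be chosen analytically. Two such choices differ by an analytic family in the stabilizer $O(n-1)^3$.

For the last claim, the columns $p_i$ with $i\ne m$ stay zero. After a time change, $y/|y|$ follows gradient ascent of $F$ on the sphere. By (F1) it converges to a point where $\nabla F=4Fy$ and $F>0$. At that point, \eqref{eq:red} forces the entries with two lower indices to vanish, and pairing the equation for $s_\alpha$ with $s_\alpha$ gives $s_\alpha=0$. Also $U$ is a positive multiple of $a_m\otimes b_m\otimes c_m$. Pairing each remaining equation with its own variable gives $|U|=|a_m|=|b_m|=|c_m|$. So the point lies on $\mathcal C$.
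\end{proof}

\subsection{Passing to the Next Saddle Point}

A family of trajectories of the full flow, indexed by $\delta\to0$, \emph{arrives at $(J,\bar y)$} if each member at some time equals a rotation of $x_J+z$, where
\[
z\to0,\qquad y=\delta\bar y+o(\delta),\qquad w=o(\delta^2),\qquad\mu=O(\delta^2).
\]
Then $g=O(\delta^2)$ by Lemma~\ref{lem:form}(a), and $\mu=O(\delta^2)$ at all later times by \eqref{eq:split}.

\begin{lemma}\label{lem:pass}
Suppose the reduced flow from $\bar y$ exits through $m$ with exit value $\bar y'$. Then every family that arrives at $(J,\bar y)$ also arrives at $(J',\bar y')$.
\end{lemma}
\begin{proof}
Fix a large number $M$. We follow the trajectory through three ranges of $\tau$.

\medskip\noindent{\bf Up to $\tau=M\delta$} While $y=O(\delta)$, Lemma~\ref{lem:form} gives $g=O(\delta^2)$, $w=o(\delta^2)$ and $\dot y=\nabla F(y)+O(\delta^4)$. So $y(t/\delta^2)/\delta$ converges to the reduced solution on compact intervals before its blow-up. The trajectory therefore reaches $\tau=M\delta$ with $\zeta/\delta=\bar\zeta(M)+o(1)$, where $\bar\zeta(\tau)$ describes the reduced solution.

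\medskip\noindent{\bf From $\tau=M\delta$ to $\tau=1/M$} The constants in this step do not depend on $M$. We argue as long as $|\zeta|\le(1+\sup|\bar\zeta|)\delta$, $|w|+|g|\le\tau^2$, and $\tau$ increases. The quadratic map $\mu(z)$ and the remainder in Lemma~\ref{lem:form}(b) vanish on $\mathcal C$ and have derivatives $O(\tau)$. So both are $O(\tau(|\zeta|+|w|+|g|))$. As $D^*D$ is positive definite on $\sW$, parts (a) and (b) give $|w|+|g|=O(\tau\delta)$.

By \eqref{eq:line}, the remainder in part (c) equals $-\tau^7\omega$ at $\tau\omega$. Its derivatives are $O(\tau^3)$ in $y$ and $O(\tau^2)$ in $(w,g)$. So along the trajectory it equals $-\tau^7\omega+O(\tau^3\delta)$, and the first term affects only $\dot\tau$. Adding this to \eqref{eq:cone} gives $\dot\tau\ge\sigma_m\tau^3/2$ and
\[
\frac{d|\zeta|}{d\tau},\ \Big|\frac{dP'\zeta}{d\tau}\Big|\ \le\ C\Big(\frac{\delta^2}{\tau^2}+\delta\Big).
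\]
The integral of the right side is $O(\delta/M)$. So our assumptions persist up to $\tau=1/M$, where $P'\zeta=\delta\bar y'+O(\delta/M)+o(\delta)$.

\medskip\noindent{\bf Beyond $\tau=1/M$} Freeze both frames and restart time. Let $x^0(t)=x_J+\tau(t)\omega$ solve \eqref{eq:line} with $\tau(0)=1/M$. It converges exponentially to $x_{J'}$. The difference $u=x-x^0$ starts with $u=O(\delta)$ and $P'u=P'\zeta$. The Hessian of $f/2$ at $x^0(t)$ is
\[
dX^*dX-(\sigma_m-\tau^4)\nabla^2X_{mmm}.
\]
It is at least $-Ce^{-ct}I$, and both terms annihilate $\sY'$. By Gronwall's inequality, $u=O(\delta)$ up to time $\log^2\delta$, and during this time $P'u$ changes by $O(\delta^2\log^2\delta)$.

In the second half of this period, $|x^0-x_{J'}|\le\delta^3$. A rotation of size $O(\delta)$ then moves $x$ into the normal space at $x_{J'}$, changing its $\sY'$ component by $O(\delta^2)$. Lemma~\ref{lem:form} for $J'$ gives $g=O(\delta^2)$. Applying part (b) on two successive quarters of the period gives first $w=O(\delta^2)$ and then $w=O(\delta^3)$.

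To finish, let $M\to\infty$ slowly enough as $\delta\to0$.
\end{proof}

\subsection{Choosing the Next Component}

From here through Lemma~\ref{lem:generic} we assume $k<k^*$, so that $k^2<r$, and that each $s_\alpha$ has full column rank. Then $\ker K$ is a sum of three spaces of dimension $r-k^2$. Let $\Pi$ be the projection onto it. A \emph{peak} of $Z$ is a triple $\theta$ of unit vectors, one from each space, that is a nondegenerate local maximum of $U$ among such triples and has $U(\theta)>0$.

\begin{lemma}\label{lem:cubic}
Almost every $Z$ has finitely many peaks and the following property. For almost every initial point in $\ker K$, the solution of $\dot q=\Pi\nabla U(q)$ blows up in finite time, and $\sqrt3\,q/|q|$ converges to a peak.
\end{lemma}
\begin{proof}
Fix the $s_\alpha$ and restrict $U$ to $\ker K$. For almost every $U$, the three flattenings of the restriction have full rank, and by (F3) it is a Morse function on the product of the three unit spheres.

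After a time change, $q/|q|$ follows gradient ascent of $U$ on the unit sphere of $\ker K$. By (F1) and (F2), from almost every initial point it converges to a critical point whose Hessian has no positive eigenvalue. At a critical point of value zero, the Euclidean gradient vanishes. The Euclidean Hessian there annihilates $q$, has trace zero, and is nonzero by the rank condition. So such a point has a positive eigenvalue.

At any other critical point, the three parts of $q$ have equal length. The Hessian splits into a block for their lengths and a nondegenerate block for their directions. The first block is definite, with sign opposite to the value. So the limit is $\theta/\sqrt3$ for a peak $\theta$. Eventually $\frac d{dt}|q|\ge c|q|^2$, which gives the blow-up.
\end{proof}

\begin{lemma}\label{lem:race}
Start the reduced flow at $(Z^\rho,\rho q^\rho)$, where, as $\rho\to0$,
\begin{equation}\label{eq:data}
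Z^\rho\to Z,\qquad q^\rho=O(1),\qquad\Pi q_i^\rho\to q_i\in\ker K\quad(i\notin J).
\end{equation}
Let $q_i(t)$ solve $\dot q_i=\sigma_i\Pi\nabla U(q_i)$ from $q_i$. For each $t>0$ before the first blow-up of these solutions, the state at time $t/\rho$ has core $Z+o(1)$ and columns $\rho(q_i(t)+o(1))$.
\end{lemma}
\begin{proof}
Write the core as $Z^\rho+\rho E$ and the columns as $\rho\tilde q_i$. Evaluate $K,U,\Pi$ at $Z^\rho$; they converge to their values at $Z$. While $E$ and $\tilde q$ are bounded, \eqref{eq:red} gives
\[
\dot{\tilde q}_i=-K\tilde q_i+\rho\sigma_i\nabla U(\tilde q_i)+O(\rho|E|),\qquad
\dot E=\rho\,O(|\Pi^\perp\tilde q|+\rho).
\]
So $|\Pi^\perp\tilde q|\lesssim e^{-ct}+\rho$, and $E=O(\rho)$ for times $O(1/\rho)$. Apply $\Pi$ to the first equation, rescale time, and use Gronwall's inequality.
\end{proof}

\subsection{Growing the Next Component}

After a rotation, any given peak is $\theta=(e,e,e)$. Let $\cZ$ be the set of cores that have this peak, and let $h=U(\theta)$. The equations defining $\cZ$ are
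\[
s_\alpha^\top e=0,\qquad\nabla U(\theta)=h\theta+(s_1\nu_1,s_2\nu_2,s_3\nu_3)\quad\text{for some }\nu\in\R^{3(k^2-k)}.
\]
The remaining conditions are open. They do not involve $\nu$, since changing $\nu$ does not change $U$ on $\ker K$. So $\cZ$ is an analytic manifold of codimension $3(n-1)$. It is the product of the vector space of all $\nu$ with an open set of values for the unconstrained entries. Those entries include all core coordinates of $\sY'$.

When $\nu\ne0$, the growing column turns and changes the core in a way that we do not compute. The next lemma gives what we need instead.

\begin{lemma}\label{lem:grow}
Fix $m\in[r^*]\setminus J$. To each $Z\in\cZ$ there correspond a core $\cT(Z)$ for $J'$ and a linear map $\Lambda(Z):\ker K\to\R^{3(n-1)}$. They are defined up to a common rotation, have local analytic representatives, and satisfy the following.
\begin{enumerate}
\item[(a)] As $\rho\to0$, let the reduced flow start with core $Z+o(1)$ and columns
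\[
p_m=\beta_0(\theta+o(1)),\qquad p_i=\rho(\bar q_i+o(1))\quad(i\ne m),
\]
where $\bar q_i\in\ker K$, $\beta_0\to0^+$ and $\rho/\beta_0\to0$. For small $\rho$ it exits through $m$. The exit value has core $\cT(Z)+o(1)$ and columns $\rho(\Lambda\bar q_i+o(1))$.
\item[(b)] Where $\nu=0$, both $\cT$ and $\Lambda$ are coordinate projections.
\end{enumerate}
\end{lemma}
\begin{proof}
Peaks persist under perturbation, so a rotation tending to the identity puts the initial core in $\cZ$. All estimates below are locally uniform on $\cZ$, so we may assume that the initial core is $Z$. Evaluate $K,U,\Pi$ at $Z$. Write
\[
p_m=\beta(\theta+\chi)\ \text{ with }\chi\perp\theta,\qquad\text{core}=Z+\beta E,\qquad p_i=\rho q_i\quad(i\neq m),
\]
and group the variables as $v_1=(\Pi^\perp\chi,\Pi^\perp q)$, $v_2=(\Pi\chi,E)$ and $v_3=\Pi q$. Since $\Pi$ annihilates the columns of the $s_\alpha$, we have $\Pi K(Z+\beta E)=O(\beta)$ and $\Pi K(Z+\beta E)\Pi=O(\beta^2)$. For bounded $v$, the system \eqref{eq:red} becomes
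\begin{equation}\label{eq:v}
\begin{aligned}
\dot\beta&=\beta^2\psi,\qquad\psi=\sigma_mh+O(|v_1|+|v_2|+\beta),\\
\dot v_1&=-Kv_1+O(\beta)+O(\rho),\\
\dot v_2&=\beta\big(-\mathcal Av_2+O(|v_2|^2+|v_1|+\beta)\big)+O(\rho^2/\beta),\\
\dot v_3&=\beta\,O(|v_1|+\beta)+O(\rho).
\end{aligned}
\end{equation}
The operator $\mathcal A$ equals $\sigma_m(hI-\Pi\nabla^2U(\theta))$ on $\ker K\cap\theta^\perp$ and $\sigma_mhI$ on $E$. It is positive definite because $\theta$ is a peak, and $K$ is positive definite on $v_1$. For $\rho=0$ all terms are polynomials, and $v_3$ appears in neither $\psi$ nor $\dot v_2$.

\medskip\noindent{\bf A limiting solution} First let $\rho=0$, and use $\beta$ as time. Choose $c_1$ small, then $C_1$ large, then $\beta_1$ small. For $\beta\le\beta_1$, the conditions $|v_1|\le C_1\beta$ and $|v_2|\le c_1$ are preserved, and $dv_3/d\beta=O(1)$. On this convex region, with $v_3$ bounded, the Jacobian of $dv/d\beta$ is
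\[
\frac1{\beta^2\psi}
\begin{pmatrix}
-K+O(\beta)&O(\beta)&O(\beta)\\
O(\beta)&-\beta(\mathcal A+O(c_1+\beta))&0\\
O(\beta)&O(\beta^2)&O(\beta^2)
\end{pmatrix}.
\]
Completing the square in the first block shows that its Hermitian part is bounded above, uniformly in $\beta$. So the distance between two solutions grows by at most a constant factor before $\beta_1$.

The solution that starts from $v=(0,0,\bar q)$ at $\beta_0$ satisfies $v=(0,0,\bar q)+O(\beta)$, because $d|v_2|/d\beta\le C$. These solutions therefore converge uniformly as $\beta_0\to0$, to a solution $v^*(\beta)$.

Choose bases of $\ker K$ and its complement that are analytic in $Z$. All of these estimates then hold for complex $Z$ near a real point, since $K/\psi$ and $\mathcal A/\psi$ keep positive definite Hermitian parts. So $v^*$ is analytic in $Z$. Its $q$ components are linear in $\bar q$, and its other components do not depend on $\bar q$.

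\medskip\noindent{\bf Convergence to it} Now take the data in (a). During an initial time $\log^2\beta_0$, the variable $v_1$ falls below $C_1\beta$, while $v_2$, $v_3$ and $\log\beta$ move by $o(1)$. Since $\rho=o(\beta)$, the region above is still preserved. The terms of \eqref{eq:v} that involve $\rho$ contribute $O(\rho/\beta^2)$ to $dv/d\beta$, and this has integral $O(\rho/\beta_0)=o(1)$. Hence $v(\beta_1)\to v^*(\beta_1)$.

\medskip\noindent{\bf The exit value} The core and $p_m$ given by $v^*$, with all other columns zero, solve the reduced flow. Along this solution $F$ strictly increases, and $F\to0$ as $\beta\to0$. So $F>0$ at $\beta_1$, and the solution exits through $m$ by Lemma~\ref{lem:exit}. Let $\cT(Z)$ be the core of its exit value.

Nearby solutions also exit. The columns of their exit values are analytic in the state at $\beta_1$, and vanish when $p_i=0$ for all $i\ne m$. To first order, each such $p_i$ obeys the same linear equation $\dot p_i=-K(t)p_i$, so the derivative acts on each column by one linear map. Composing it with $\bar q_i\mapsto q_i^*(\beta_1)$ defines $\Lambda$ and proves (a).

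If $\nu=0$, then $\nabla U(\theta)=h\theta$. The limiting solution keeps $p_m$ proportional to $\theta$ and changes only the entry $U(e,e,e)$ of the core. The $q_i$ are constant, and the frame of Lemma~\ref{lem:exit} does not move. This proves (b).
\end{proof}

\subsection{Staying Generic}

\begin{lemma}\label{lem:generic}
Let $\mathcal N'$ be a rotation-invariant null set of cores for $J'$. For almost every core $Z$ and each of its peaks, after rotating that peak to $(e,e,e)$, we have $\cT(Z)\notin\mathcal N'$, and $\Pi'\Lambda(Z)$ maps onto $\ker K(\cT(Z))$. Here $\Pi'$ is the projection onto that kernel.
\end{lemma}
\begin{proof}
Consider two conditions on $Z\in\cZ$:
\begin{enumerate}
\item[(i)] the map $(Q,Z)\mapsto Q\cT(Z)$ on $O(n-1)^3\times\cZ$ is a submersion at $(I,Z)$;
\item[(ii)] the images of $\Lambda(Z)$ and $K(\cT(Z))$ together span $\R^{3(n-1)}$.
\end{enumerate}
Neither depends on the representative, and the set where one fails is locally the zero set of an analytic function. Both hold when $\nu=0$, by Lemma~\ref{lem:grow}(b). For (ii), note that in mode $\alpha$ the image of $\Lambda$ is then the orthogonal complement in $e^\perp$ of the columns of $s_\alpha$, and these columns are among the columns of $s'_\alpha$. Every connected component of $\cZ$ meets $\nu=0$. So both conditions hold almost everywhere on $\cZ$.

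Condition (ii) is the claimed surjectivity, and (i) shows that $\cT^{-1}(\mathcal N')$ is null. So the exceptional set $\mathcal N\subset\cZ$ is null. It is also invariant under $O(n-1)^3$. Its rotations by $O(n)^3$ are therefore covered by finitely many smooth images of subsets of $(\mathbb S^{n-1})^3\times\mathcal N$. As $\cZ$ has codimension $3(n-1)$, these are images of null sets under maps between manifolds of equal dimension. Hence they are null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $|J|=k\le k^*$, let $Z$ be a core for $J$, and let $q=(q_i)_{i\notin J}$ with $q_i\in\ker K(Z)$. Call $(Z,q)$ \emph{good} if the following holds for all data satisfying \eqref{eq:data} and all small enough $\rho$: in any family that arrives at $(J,(Z^\rho,\rho q^\rho))$, the members with small $\delta$ have a limit as described in the theorem. This notion is invariant under rotations. We prove by downward induction on $k$ that for almost every $Z$, almost every $q$ is good.

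If $k=k^*=r^*$, then $x_J$ is a global minimizer, and every pair is good by (F1). If $k=k^*<r^*$, then $k^2\ge r$, so almost every $Z$ has all $s_\alpha$ of rank $n$. Take $M=\Psi(Z)+1$ and the $\epsilon$ of Lemma~\ref{lem:trap}. On arrival, $\kappa\asymp\delta$, $|p|=O(\rho\delta)+o(\delta)$, $w=o(\delta^2)$ and $g=O(\delta^2)$. So $z\in\cU(M,\epsilon)$ once $\rho$ and then $\delta$ are small, and the pair is good.

Now let $k<k^*$. For each $m\in[r^*]\setminus J$, the induction hypothesis gives a rotation-invariant null set $\mathcal N'$ of exceptional cores for $J\cup\{m\}$. Almost every $Z$ has all $s_\alpha$ of full column rank and satisfies Lemma~\ref{lem:cubic}, and Lemma~\ref{lem:generic} for every $m$. Fix such a $Z$.

For almost every $q$, each solution $q_i(t)$ with $i\le r^*$ blows up at a finite time $t_i$ in the direction of a peak, and the others are constant. The time $t_i$ depends only on $q_i$ and is homogeneous of degree $-1$. So ties form a null set. Let $t_m$ be the smallest time, rotate its peak to $(e,e,e)$, and put $\bar q_i=q_i(t_m)$ for $i\ne m$.

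Apply Lemma~\ref{lem:race} with $t$ increasing to $t_m$ slowly enough as $\rho\to0$. This produces the hypotheses of Lemma~\ref{lem:grow}(a). By that lemma and Lemma~\ref{lem:pass}, the pair $(Z,q)$ is good provided that
\[
\big(\cT(Z),\ (\Pi'\Lambda\bar q_i)_{i\notin J'}\big)
\]
is good. By Lemma~\ref{lem:generic}, this holds for almost every $(\bar q_i)$, for each of the finitely many choices of $m$ and the peak. For fixed $q_m$, the map $(q_i)_{i\ne m}\mapsto(\bar q_i)$ is a flow map at a fixed time, hence a diffeomorphism onto its image. Fubini's theorem now shows that almost every $q$ is good. This completes the induction.

Finally take $J=\emptyset$. Then $x_J=0$, $K=0$, and $\sY$ is the whole parameter space. The trajectories in the theorem arrive at $(\emptyset,(S_0,\rho q))$ at time zero, where $q$ lists the columns of $A_0,B_0,C_0$. The theorem follows.
\end{proof}

\section{Conclusion}

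The balancing regularizer leaves Tucker decomposition without spurious local minima, but gradient flow can still converge to suboptimal points from open sets. For orthogonally decomposable tensors we found where the flow stops in a small-initialization regime, and the exact width at which it succeeds there. This is consistent with the algorithm of \citet{fg}, which takes additional random steps at degenerate saddle points.

Several cases are not covered. Our results concern gradient flow without noise or discretization, and Theorem~\ref{thm:main} is an iterated limit with no explicit bounds on $\rho$ and $\delta$. We make no claim about generic tensors. With equal variances in the core and the factors, we have proved only that failure has positive probability. It would be interesting to know whether that probability also tends to one as $r$ grows.

\begin{thebibliography}{99}
\bibitem[Absil and Kurdyka(2006)]{ak} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55, 2006.
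\bibitem[Achour et~al.(2025)]{ahw} E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
\bibitem[Arjevani and Vinograd(2023)]{av} Y. Arjevani and G. Vinograd. Symmetry \& critical points for symmetric tensor decomposition problems. arXiv:2306.07886.
\bibitem[Bah et~al.(2022)]{bah} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11, 2022. arXiv:1910.05505.
\bibitem[Derksen et~al.(2022)]{dmz} H. Derksen, V. Makam, and J. Zuiddam. Subrank and optimal reduction of scalar multiplications to generic tensors. \emph{CCC}, 2022.
\bibitem[Du et~al.(2018)]{dhl} S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
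\bibitem[Frandsen and Ge(2020)]{fg} A. Frandsen and R. Ge. Optimization landscape of Tucker decomposition. arXiv:2006.16297.
\bibitem[Furman et~al.(2026)]{furman} Z. Furman, S. W\"aldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
\bibitem[Ge et~al.(2021)]{grwz} R. Ge, Y. Ren, X. Wang, and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}, 2021.
\bibitem[Jacot et~al.(2021)]{jacot} A. Jacot, F. Ged, B. \c{S}im\c{s}ek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity. arXiv:2106.15933.
\bibitem[Lee et~al.(2016)]{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Li et~al.(2021)]{lll} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.
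\bibitem[{\L}ojasiewicz(1984)]{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem[Razin et~al.(2021)]{razin} N. Razin, A. Maman, and N. Cohen. Implicit regularization in tensor factorization. arXiv:2102.09972.
\end{thebibliography}

\end{document}
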